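\documentclass[11pt]{article}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the consistency of a semiparametric filter for the volatility of a diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper reexamines the filter of Shoji (2006) for the squared diffusion coefficient $g$ of a discretely observed diffusion. The main theorem of that paper asserts mean-square consistency without any assumption on the form of $g$. We show that the theorem is false as stated. A one-step expansion identifies the limit of the filter and shows that consistency requires $g$ to equal a quadratic polynomial fixed by the initial settings. We give an explicit counterexample and a short proof of consistency in probability in the quadratic case. We also show that, after one gain in the expanded recursion is changed, the asserted mean-square convergence holds for every admissible $g$, with rate $\sqrt{\Delta t}$.
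\end{abstract}

\section{Introduction}

When a time series is described by a stochastic differential equation, the form of the diffusion coefficient is rarely known, and its square, the spot volatility, has to be recovered from discrete observations. One approach smooths the squared increments over the state variable; see Florens-Zmirou (1993) and Bandi and Phillips (2003). Another smooths them over time. Nelson (1992) shows that ARCH-type recursions can estimate the volatility consistently even when they are misspecified, and Nelson and Foster (1994) derive the asymptotic distribution of their error. Kristensen (2010) and Figueroa-L\'opez and Li (2020) study kernel smoothing in time, the latter including the recursive exponential kernel. All these methods involve a bandwidth or a gain that varies with the sampling interval.

Shoji (2006) proposes a filter that needs no such quantity. The volatility is treated as an unobserved state, expanded to second order, and updated by a Kalman-type formula. Theorem 4 of that paper, its main result, asserts that the filtered value converges in mean square to the true volatility, whatever nonzero value is given to the second-order coefficient $\theta$.

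The present paper began as an attempt to simplify the proof of that theorem. No proof can be given, because the theorem is false. For instance, if the observed process is a Brownian motion, the volatility is $1$, while the filtered value at time $\tau$ has mean $e^{\theta\tau/2}$ for every sampling interval. We give a counterexample that also meets the positivity assumption made in the theorem. We know of no earlier correction.

Our aim is therefore to find what is true and to prove it briefly. The main observation is that, up to a negligible remainder, the filter is a scalar linear recursion with the constant gain $-\theta/2$. Its limit can be read off from this recursion, and it equals the volatility only when the volatility function is one particular quadratic polynomial. If the gain is instead allowed to grow, the recursion is consistent in mean square for every volatility function. The principle behind this last result is that of Nelson (1992), and its rate is the familiar one of Nelson and Foster (1994). We claim no novelty for either, and include a direct proof because it recovers the full conclusion intended by Shoji (2006), for a modified estimator.

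Section 2 recalls the filter. Section 3 states the results and locates the gap in the original argument. Section 4 discusses examples and Section 5 concludes. The proofs are in the appendix and use no result of Shoji (2006).

\section{Semiparametric Model}

Let $X$ solve
\[
dX_t=\mu(X_t;\eta)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=\xi,\qquad \sigma=\sqrt g,
\]
where $\eta$ is an unknown parameter and $g$ is an unknown function. The process is observed at $t_k=kh$, $0\le k\le N$, where $h=\Delta t$. Write $\delta_k=X_{t_k}-X_{t_{k-1}}$.

The filter depends on an estimate $\hat\eta$ and on two constants, $Y^1_0$ and $\theta\ne0$. Put $c=\theta/2$ and
\[
q(x)=g(\xi)+Y^1_0(x-\xi)+c(x-\xi)^2,\qquad f=q-g.
\]
The slope process $Y^1_t=Y^1_0+\theta(X_t-\xi)$ of Shoji (2006) is then $q'(X_t)$. When the $k$th step is under discussion, we abbreviate
\[
s=t_{k-1},\quad t=t_k,\quad p=q'(X_s),\quad m=\mu(X_s;\hat\eta),\quad a=\partial_x\mu(X_s;\hat\eta).
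\]

The construction starts from the auxiliary system
\begin{equation}\label{aux}
d\tilde X_u=\{m+a(\tilde X_u-X_s)\}\,du+\sqrt{\tilde Y_u}\,dB_u,\qquad
d\tilde Y_u=p\,d\tilde X_u+c\tilde Y_u\,du
\end{equation}
on $[s,t)$. Here $\tilde X_s=X_s$ at each step, while $\tilde Y$ is continuous and starts at $g(\xi)$.

We write $\hat Y_k$ for the filtered value, which is $\tilde Y_{t_k|t_k}$ in the original notation. It starts at $\hat Y_0=g(\xi)$ and is updated with the conditional moments of (\ref{aux}). With $A=\begin{pmatrix}a&0\\ ap&c\end{pmatrix}$, let
\begin{equation}\label{mean}
\begin{pmatrix}x(u)\\ y(u)\end{pmatrix}
=\begin{pmatrix}X_s\\ \hat Y_{k-1}\end{pmatrix}
+\int_0^u e^{Ar}dr\begin{pmatrix}m\\ pm+c\hat Y_{k-1}\end{pmatrix},
\qquad
\begin{pmatrix}v_1(r)\\ v_2(r)\end{pmatrix}=e^{Ar}\begin{pmatrix}1\\ p\end{pmatrix}.
\end{equation}
Then
\begin{equation}\label{filter}
\hat Y_k=y(h)+\kappa\,\{X_t-x(h)\},\qquad
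\kappa=\frac{\int_0^h v_1(r)v_2(r)\,y(h-r)\,dr}{\int_0^h v_1(r)^2\,y(h-r)\,dr}.
\end{equation}
These are formulas (11), (13), (16) and (17) of Shoji (2006), with the integrals left unevaluated. We set $\kappa=0$ if the denominator vanishes. The innovation $X_t-x(h)$ is the one used in the proof of Theorem 3 there. Formula (16) prints $X_t-X_s$ instead, and the remark in the appendix covers that version. Note that $\hat Y_k$ is a function of the observations and does not involve $\tilde Y$.

Define a remainder $R_k$ by
\begin{equation}\label{rec}
\hat Y_k=\hat Y_{k-1}+q(X_t)-q(X_s)-c\,(\delta_k^2-h\hat Y_{k-1})+R_k.
\end{equation}
Lemma \ref{step} in the appendix shows that $R_k$ is negligible. The continuous-time counterpart of (\ref{rec}) is
\begin{equation}\label{Zeq}
Z_t=q(X_t)+c\int_0^t\{Z_u-g(X_u)\}\,du,
\end{equation}
whose solution is
\begin{equation}\label{Z}
Z_t=q(X_t)+c\int_0^t e^{c(t-u)}f(X_u)\,du.
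\end{equation}

\section{Consistency of the model}

The conditions of Shoji (2006) are the following.
\begin{enumerate}
\item {\em Observation}: A time $\tau>0$ is fixed, and $\tau=t_n$ for some $n\le N$.
\item {\em Lipschitz condition}: The functions $\mu$ and $\sqrt g$ are of class $C^2$, and they are Lipschitz in $x$.
\item {\em Localization}: Neither $X$ nor $\tilde Y$ explodes, and $\tilde Y$ does not reach zero. Here $\tilde Y$ is considered on the steps $1\le k\le n$, on which it is defined and used in that paper. The argument there first stops all processes at the time $S_M$ when $X$, $\langle X\rangle$ or $\tilde Y$ reaches $M$ or $\tilde Y$ reaches zero, and then lets $M\to\infty$.
\item {\em Initial state}: $Y_0^1$ is a constant, and $\hat Y_0=\tilde Y_0=g(\xi)>0$.
\item {\em Asymptotics}: All limits are taken as $h\to0$ and $Nh\to\infty$.
\item {\em Estimate of $\eta$}: $\hat\eta$ is consistent with rate $(Nh)^{-1/2}$.
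\end{enumerate}
The assertion under examination is that these conditions imply
\begin{equation}\label{claim}
E|\hat Y_n-g(X_\tau)|^2\to0.
\end{equation}
Our first two theorems hold whether or not condition 3 is satisfied.

\begin{theorem}\label{limit}
For every $\epsilon>0$,
\[
P\Bigl(\min_{0\le u\le\tau}Z_u>0,\ \max_{k\le n}|\hat Y_k-Z_{t_k}|>\epsilon\Bigr)\to0.
\]
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip\noindent
Let $I$ be the largest open interval containing $\xi$ on which $g>0$.

\begin{theorem}\label{iff}
{\rm (a)} Suppose that $g=q$ on $I$ and that $X$ almost surely stays in $I$ on $[0,\tau]$. Then $\hat Y_n\to g(X_\tau)$ in probability. Equivalently, $E\min\{|\hat Y_n-g(X_\tau)|^2,M\}\to0$ for every $M>0$.

{\rm (b)} Suppose that $g$ differs from $q$ somewhere in $I$. Then for every $\tau>0$ there is an $\epsilon>0$ with $\liminf P(|\hat Y_n-g(X_\tau)|>\epsilon)>0$. In particular, (\ref{claim}) fails.
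\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip\noindent
Thus, however condition 3 is read or strengthened, it could rescue (\ref{claim}) only by excluding every model in which $g$ is not the polynomial $q$ on $I$. The next theorem shows that it does not do so, even when $Y_0^1$ and $\theta$ are the true derivatives of $g$ at $\xi$.

\begin{theorem}\label{counter}
Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ near $1$ and vanishes outside $(1/2,2)$. Take
\[
\mu(x;\eta)=\eta-2x,\quad \eta=12,\quad \sigma(x)=x\chi(x),\quad \xi=1,\quad Y^1_0=\theta=2,\quad \tau=\tfrac12\log\tfrac43.
\]
Let $\hat\eta$ be either the true value, or the least squares estimate rounded to the nearest integer not less than $9$. Then conditions 1--6 hold, and
\[
\liminf P\bigl(\hat Y_n-g(X_\tau)\ge3\bigr)\ge1/4.
\]
For every sufficiently large $M$, the same holds with the bound $1/8$ for the processes stopped at $S_M$.
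\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip\noindent
The gap in the original argument is in the proof of Theorem 2 of Shoji (2006). It uses a process $Y$ that equals $g(X_s)+q(X_u)-q(X_s)$ for $u\in[s,t)$ and is reset to $g(X_t)$ at time $t$. It\^o's formula gives a one-step inequality for the left limit $Y_{t-}$, and this is iterated as if it held for $Y_t$. The omitted jumps $f(X_s)-f(X_t)$ are individually small, but they sum to $-f(X_\tau)$ for every $h$.

The recursion (\ref{rec}) also suggests the remedy. We drop $R_k$ and replace the gain $-c$ by a large positive number $\lambda$:
\begin{equation}\label{new}
\check Y_k=\check Y_{k-1}+q(X_{t_k})-q(X_{t_{k-1}})+\lambda\,(\delta_k^2-h\check Y_{k-1}).
\end{equation}
For constant $q$ this is the exponentially weighted average of the squared increments divided by $h$.

\begin{theorem}\label{repair}
Assume only that $\mu$ and $\sqrt g$ are Lipschitz in $x$, and let $\tau=t_n$. Let $\check Y_0$, $Y_0^1$ and $\theta$ be any constants. There is a constant $C$, independent of $h$ and $\lambda$, such that
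\[
E|\check Y_n-g(X_\tau)|^2\le C(\lambda^{-1}+\lambda h)\qquad\text{whenever }1\le\lambda\le1/h.
\]
In particular, for $\lambda=h^{-1/2}$ the mean squared error is $O(\sqrt h)$.
\end{theorem}
\noindent{\bf proof:} See the appendix.

\section{Examples}

\subsection{Brownian motion}
Here the failure can be seen without any asymptotics, although we do not claim condition 3 for this example. Let $\mu=0$ be known and let $g=1$. Then $a=m=0$, so that $x(h)=X_s$, $y(u)=e^{cu}\hat Y_{k-1}$, $v_1=1$ and $v_2(r)=pe^{cr}$. Hence
\[
\hat Y_k=e^{ch}\hat Y_{k-1}+\kappa\delta_k,
\]
where $\kappa$ is determined by the path up to time $s$ and $|\kappa|\le e^{|c|h}|p|$. The last term has mean zero. Therefore $E\hat Y_n=e^{c\tau}$, and
\[
E|\hat Y_n-g(X_\tau)|^2\ge(e^{c\tau}-1)^2>0\qquad\text{for every }h.
\]

\subsection{Quadratic and nearly quadratic volatility}
For $g(x)=1+x^2$, Theorem \ref{iff} shows that the filter is consistent in probability if and only if $\theta=2$ and $Y_0^1=2\xi$. For $g(x)=2+\sin x$, no choice of these constants makes it consistent. In general, (\ref{Z}) gives
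\[
|Z_t-g(X_t)|\le\bigl(1+|e^{ct}-1|\bigr)\max_{u\le t}|q(X_u)-g(X_u)|.
\]
So the limiting error is small when $q$ fits $g$ well on the range visited by the path. This may account for the favorable simulations in Shoji (2006), where the time spans are short and $\theta$ is fitted. We have not repeated those simulations.

\section{Concluding remarks}

The consistency theorem of Shoji (2006) does not hold as stated. The filter follows the process (\ref{Z}) for as long as that process is positive, and this limit is the true volatility only in the quadratic case. In that case we proved convergence in probability, and hence in truncated mean square. We do not claim convergence of the untruncated second moment, since the denominator of $\kappa$ can come arbitrarily close to zero.

The full mean-square statement holds for the modified recursion (\ref{new}). It needs no localization, no estimate of the drift and no knowledge of the initial volatility. The price is a gain that depends on the sampling interval.

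\section{Appendix for proofs}

\begin{lemma}\label{step}
For each $K\ge1$ there are $C$ and $h_0>0$, depending only on $K$ and $c$, with the following property. If $|p|,|m|,|a|\le K$, $1/K\le\hat Y_{k-1}\le2K$ and $h\le h_0$, then $|R_k|\le Ch(h+|\delta_k|)$.
\end{lemma}
\noindent{\bf proof:}
For $0\le r\le h$, the matrix $e^{Ar}$ differs from the identity by $O(h)$. By (\ref{mean}), for small $h$ we have $y>0$, $v_1>0$ and $v_2/v_1=p+O(h)$ on $[0,h]$. Since $\kappa$ is an average of $v_2/v_1$ with positive weights, $\kappa=p+O(h)$. Also,
\[
x(h)=X_s+mh+O(h^2),\qquad y(h)=\hat Y_{k-1}+(pm+c\hat Y_{k-1})h+O(h^2).
\]
On substitution in (\ref{filter}) the terms $pmh$ cancel, leaving
\[
\hat Y_k=\hat Y_{k-1}+ch\hat Y_{k-1}+p\delta_k+O(h^2+h|\delta_k|).
\]
Finally, $p\delta_k=q(X_t)-q(X_s)-c\delta_k^2$, because $q$ is quadratic.

\medskip\noindent{\bf proof of theorem \ref{limit}:}
Let $\Omega_K$ be the event that $2/K\le Z\le K$ on $[0,\tau]$ and $|p|,|m|,|a|\le K$ at every step $k\le n$. The processes $X$ and $Z$ are continuous and $\hat\eta\to\eta$ in probability. So $\limsup P(\{\min Z>0\}\setminus\Omega_K)$ is arbitrarily small for large $K$, and it suffices to work on $\Omega_K$. With $C$ from Lemma \ref{step}, put
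\begin{align*}
\varepsilon_h={}&|c|\max_{k\le n}\Bigl|\sum_{j=1}^k\delta_j^2-\int_0^{t_k}g(X_u)\,du\Bigr|
+|c|\max_{k\le n}\Bigl|h\sum_{j=0}^{k-1}Z_{t_j}-\int_0^{t_k}Z_u\,du\Bigr|\\
&+C\tau\bigl(h+\max_{k\le n}|\delta_k|\bigr).
\end{align*}
Sums of squared increments of a continuous semimartingale converge to its quadratic variation, uniformly on $[0,\tau]$ in probability (Revuz and Yor (1999), Chapter IV, Section 1). The other two terms tend to zero by continuity. Thus $\varepsilon_h\to0$ in probability.

Let $D_k=\hat Y_k-Z_{t_k}$ and $h\le h_0$. Sum (\ref{rec}), use $\hat Y_0=q(\xi)$, and subtract (\ref{Zeq}). By Lemma \ref{step}, on $\Omega_K$ we get
\[
|D_k|\le\varepsilon_h+|c|h\sum_{j=0}^{k-1}|D_j|,
\]
provided that $\hat Y_0,\dots,\hat Y_{k-1}$ lie in $[1/K,2K]$. On $\Omega_K\cap\{\varepsilon_he^{|c|\tau}\le1/K\}$, induction from $D_0=0$ now gives
\[
|D_k|\le\varepsilon_h(1+|c|h)^k\le\varepsilon_he^{|c|\tau}\le1/K\qquad(k\le n),
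\]
where the last bound keeps $\hat Y_k$ in $[1/K,2K]$ for the next step. This proves the theorem.

\medskip\noindent{\bf proof of theorem \ref{iff}:}
In case (a), $f(X_u)=0$ on $[0,\tau]$. So $Z=g(X)>0$ by (\ref{Z}), and Theorem \ref{limit} applies.

For (b) we use the support theorem of Stroock and Varadhan (1972) in its nondegenerate form. If $\mu$ and $\sigma$ are Lipschitz and $\sigma>0$ on $I$, then for every continuous $w:[0,\tau]\to I$ with $w_0=\xi$ and every $\epsilon>0$,
\[
P\Bigl(\max_{u\le\tau}|X_u-w_u|<\epsilon\Bigr)>0.
\]
(The coefficients may be modified outside a compact subinterval of $I$, so boundedness and uniform ellipticity are no restriction.)

Let $J$ be the component of $\{x\in I:q(x)>0\}$ containing $\xi$. There is an $x\in J$ with $f(x)\ne0$. Otherwise $q=g>0$ at any endpoint of $J$ lying in $I$, so there is no such endpoint, $J=I$, and $f=0$ on $I$.

Let $w$ stay at $\xi$ until time $\tau-r$ and then move linearly to $x$. Since $f(\xi)=0$, the integral in (\ref{Z}) along $w$ is $O(r)$, uniformly in $t\le\tau$. For small $r$, the path $w$ therefore satisfies
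\[
\min_{u\le\tau}Z_u>0\qquad\text{and}\qquad|Z_\tau-g(w_\tau)|>|f(x)|/2.
\]
Both conditions are open in the uniform norm, so $X$ satisfies them with positive probability. Theorem \ref{limit} gives (b) with $\epsilon=|f(x)|/4$.

\medskip\noindent{\bf proof of theorem \ref{counter}:}
Here $c=1$ and $q(x)=x^2\ge g(x)$. Conditions 1, 2, 4 and 5 are clear.

{\em The error.} Outside $(1/2,2)$ the process $X$ moves according to $\dot x=12-2x$. Hence
\[
1/2\le X_u\le6-4e^{-2u}\le3\qquad(0\le u\le\tau).
\]
Since $EX_\tau=6-5e^{-2\tau}=9/4$ and $X_\tau\le3$, we have $P(X_\tau\ge2)\ge1/4$. As $f\ge0$, formula (\ref{Z}) gives $Z_u\ge X_u^2>0$. On $\{X_\tau\ge2\}$ we thus have $Z_\tau\ge4$ and $g(X_\tau)=0$. Once condition 6 is checked, Theorem \ref{limit} gives the bound $1/4$.

{\em Condition 6.} We have $X_{t_k}=e^{-2h}X_{t_{k-1}}+(1-e^{-2h})\eta/2+\zeta_k$, where the $\zeta_k$ are martingale differences with $E\zeta_k^2\le4h$. The least squares estimate is
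\[
\bar\eta=\eta+\frac{2\sum_{k=1}^N\zeta_k}{N(1-e^{-2h})},
\]
so $E|\bar\eta-\eta|^2=O(1/(Nh))$. Rounding gives $|\hat\eta-12|\le2|\bar\eta-12|$. Thus condition 6 holds, and $P(\hat\eta=12)\to1$. As $\hat\eta$ takes countably many values, (\ref{aux}) can be solved for each value before $\hat\eta$ is substituted.

{\em Condition 3.} Fix a value $\hat\eta\ge9$ and a step $k\le n$ with $\tilde Y_s>0$. The coefficients of (\ref{aux}) grow at most linearly, so there is no explosion. We have $a=-2$, $1\le p\le6$ and $m\ge3\ge p/2$. Integrating the second equation in (\ref{aux}) gives $p(\tilde X_u-X_s)=\tilde Y_u-\tilde Y_s-\int_s^u\tilde Y_r\,dr$. Hence, up to the first zero of $\tilde Y$,
\begin{equation}\label{drift}
d\tilde Y_u=b_u\,du+p\sqrt{\tilde Y_u}\,dB_u,\qquad
b_u=pm+2\tilde Y_s+2\int_s^u\tilde Y_r\,dr-\tilde Y_u.
\end{equation}
Thus $b_u\ge p^2/2-\tilde Y_u$, and It\^o's formula gives
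\[
\log\tilde Y_u\ge\log\tilde Y_s-(u-s)+\int_s^up\,\tilde Y_r^{-1/2}dB_r.
\]
We finish with McKean's well-known argument. If $\tilde Y$ reached zero by time $t$, the last integral would tend to $-\infty$. That has probability zero, because the integral is a time-changed Brownian motion (Revuz and Yor (1999), Chapter V, Section 1). By induction on $k$, $\tilde Y>0$ on $[0,\tau]$ almost surely, for every $h$.

{\em Stopping.} For $\hat\eta=12$, (\ref{drift}) gives $|b_u|\le C(1+\max_{r\le u}\tilde Y_r)$ with $C$ independent of $h$. By the inequalities of Doob and Gronwall, $E\max_{u\le\tau}\tilde Y_u^2$ is bounded uniformly in $h$. Also $X\le3$ and $\langle X\rangle\le4\tau$ on $[0,\tau]$. Therefore $\limsup P(S_M\le\tau)\le1/8$ for all large $M$. Stopping changes nothing on $\{S_M>\tau\}$, which gives the bound $1/8$.

\medskip\noindent{\bf remark:}
If $X_t-X_s$ is used as the innovation in (\ref{filter}), each step gains the term $pmh+O(h^2)$. The proof of Theorem \ref{limit} then contains one more Riemann sum, and $Z_t$ is replaced by
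\[
Z_t+\int_0^te^{c(t-u)}q'(X_u)\,\mu(X_u;\eta)\,du.
\]
In Theorem \ref{counter} the added integrand is positive, so that theorem holds for this version too.

\medskip\noindent{\bf proof of theorem \ref{repair}:}
Write $\|\cdot\|_r$ for the $L^r$ norm, and let $C$ denote constants independent of $h$ and $\lambda$. For Lipschitz coefficients, $\|X_u\|_4\le C$ and $\|X_u-X_v\|_4\le C|u-v|^{1/2}$ on $[0,\tau]$; see Karatzas and Shreve (1991), Problem 5.3.15. Both $\phi=g$ and $\phi=f$ satisfy $|\phi(x)-\phi(y)|\le C(1+|x|+|y|)|x-y|$, so
\begin{equation}\label{holder}
\|\phi(X_u)-\phi(X_v)\|_2\le C|u-v|^{1/2}.
\end{equation}
By It\^o's formula, $\delta_k^2-hg(X_s)=U_k+W_k$, where
\begin{align*}
U_k&=2\int_s^t(X_u-X_s)\sigma(X_u)\,dB_u,\\
W_k&=\int_s^t\{2(X_u-X_s)\mu(X_u;\eta)+g(X_u)-g(X_s)\}\,du.
\end{align*}
The $U_k$ are orthogonal with $\|U_k\|_2\le Ch$, and $\|W_k\|_2\le Ch^{3/2}$.

Put $\rho=1-\lambda h\in[0,1)$, $f_k=f(X_{t_k})$ and $d_k=\check Y_k-g(X_{t_k})$. Then (\ref{new}) reads $d_k=\rho d_{k-1}+f_k-f_{k-1}+\lambda(U_k+W_k)$, so
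\[
d_n=\rho^nd_0+\sum_{k=1}^n\rho^{n-k}(f_k-f_{k-1})+\lambda\sum_{k=1}^n\rho^{n-k}(U_k+W_k).
\]
The first term is at most $e^{-\lambda\tau}|d_0|\le C\lambda^{-1/2}$ in absolute value.

Since $\rho^{n-k}=\sum_{j\ge n-k}(1-\rho)\rho^j$, the second term equals
\[
\sum_{j\ge0}(1-\rho)\rho^j\bigl(f_n-f_{\max(n-j-1,\,0)}\bigr).
\]
By (\ref{holder}) and Jensen's inequality, its $L^2$ norm is at most
\[
C\sum_{j\ge0}(1-\rho)\rho^j\sqrt{(j+1)h}\le C\sqrt{h/(1-\rho)}=C\lambda^{-1/2}.
\]

The third term has $L^2$ norm at most
\[
\frac{C\lambda h}{\sqrt{1-\rho^2}}+\frac{C\lambda h^{3/2}}{1-\rho}\le C\sqrt{\lambda h}+C\sqrt h.
\]
As $\lambda\ge1$, the three bounds give $\|d_n\|_2\le C(\lambda^{-1/2}+\sqrt{\lambda h})$, which proves the theorem.

\section*{References}
\begin{description}
\item{}
Bandi, F. M. and Phillips, P. C. B. (2003).
Fully nonparametric estimation of scalar diffusion models.
{\em Econometrica} {\bf 71}, 241-283.

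\item{}
Figueroa-L\'opez, J. E. and Li, C. (2020).
Optimal kernel estimation of spot volatility of stochastic differential equations.
{\em Stochastic Processes and their Applications} {\bf 130}, 4693-4720. arXiv:1612.04507.

\item{}
Florens-Zmirou, D. (1993).
On estimating the diffusion coefficient from discrete observations.
{\em Journal of Applied Probability} {\bf 30}, 790-804.

\item{}
Karatzas, I. and Shreve, S. E. (1991).
{\em Brownian Motion and Stochastic Calculus}, 2nd ed.
Springer: New York.

\item{}
Kristensen, D. (2010).
Nonparametric filtering of the realized spot volatility: a kernel-based approach.
{\em Econometric Theory} {\bf 26}, 60-93.

\item{}
Nelson, D. B. (1992).
Filtering and forecasting with misspecified ARCH models I: getting the right variance with the wrong model.
{\em Journal of Econometrics} {\bf 52}, 61-90.

\item{}
Nelson, D. B. and Foster, D. P. (1994).
Asymptotic filtering theory for univariate ARCH models.
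{\em Econometrica} {\bf 62}, 1-41.

\item{}
Revuz, D. and Yor, M. (1999).
{\em Continuous Martingales and Brownian Motion}, 3rd ed.
Springer: Berlin.

\item{}
Shoji, I. (2006).
Semiparametric estimation of volatility functions of diffusion processes from discretely observed data.
arXiv:math/0605778.

\item{}
Stroock, D. W. and Varadhan, S. R. S. (1972).
On the support of diffusion processes with applications to the strong maximum principle.
{\em Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability} {\bf 3}, 333-359.
\end{description}

\end{document}
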